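# On the Theory of Transfer Learning: A Diverse Subset of Tasks Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

We study transfer learning when $t$ training tasks with $n$ samples each, and a new task with $m$ samples, have the form $f_j\circ h$ for a shared $h\in\mathcal H$ and task-specific $f_j\in\mathcal F$. The guarantee of Tripuraneni, Jordan and Jin (2020) requires the training tasks to be diverse on average, and it deteriorates polynomially as redundant tasks are added. We show that it is enough for some $k$ of the tasks to be diverse. A single estimator, which knows neither $k$ nor the subset, matches the guarantee of training on that subset alone, up to an additive term of order $\sqrt{\log(et/k)/n}$ in the training error. The case $k=t$ recovers the earlier theorem. We prove that the resulting rate is minimax optimal up to logarithmic factors, and that two-stage empirical risk minimization can need exponentially more samples per task. For classes of finite entropy, the same estimator also adapts to every weighting of the tasks and attains fast rates on any subset with low noise.

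## 1 Introduction

Collections of pretraining tasks are rarely balanced. Many tasks exercise the same few features, while a feature needed downstream may matter to only a small group of them. Ideally, adding redundant tasks should do little harm.

Tripuraneni, Jordan and Jin (2020), henceforth TJJ, gave a general theory of transfer through a shared representation. Write $C(\cdot)$ for the complexity of a class. They showed that two-stage empirical risk minimization (ERM) has excess risk

$$\tilde O\left(\frac1\nu\sqrt{\frac{C(\mathcal H)+tC(\mathcal F)}{nt}}+\sqrt{\frac{C(\mathcal F)}m}\right)$$

on the new task. The diversity $\nu$ compares the error of a representation on the new task with its *average* error on all $t$ training tasks. If only $k$ tasks have diversity $\nu$, the whole collection may have diversity $\nu k/t$. The first term then becomes

$$\frac1\nu\left(\sqrt{\frac tk}\sqrt{\frac{C(\mathcal H)}{nk}}+\frac tk\sqrt{\frac{C(\mathcal F)}n}\right).\tag{1}$$

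This raises the following question.

> **Can we transfer nearly as well as if we had been told which training tasks to use?**

We show that we can. Informally, one estimator achieves

$$\tilde O\left(\frac1\nu\left(\sqrt{\frac{C(\mathcal H)}{nk}}+\sqrt{\frac{C(\mathcal F)+\log(t/k)}n}\right)+\sqrt{\frac{C(\mathcal F)}m}\right)\tag{2}$$

for all $k$ at once. Both polynomial factors in (1) disappear. The representation is learned without any data from the new task.

Our contributions are the following.

- We prove (2) for general losses, tasks and features, under a diversity condition weaker than that of TJJ (Theorem 3).
- For classes of finite entropy, we prove a variance-sensitive guarantee on every subset of tasks (Theorem 2). It gives fast rates, optimistic rates, and bounds for all task weightings.
- We prove a minimax lower bound that matches (2) up to logarithms (Theorem 4). We also give an instance where two-stage ERM needs $n\gtrsim(t/k)^2$, while our estimator needs $n\gtrsim\log(t/k)$ (Theorem 5).
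- We apply the results to imbalanced regression tasks, randomly drawn nonlinear tasks, and index models.

### 1.1 Related Work

General bounds for learning a shared representation go back to Baxter (2000) and Maurer et al. (2016). Du et al. (2021) and Tripuraneni et al. (2021) used diversity for linear task maps, and TJJ extended it to general classes. Later work studied when nonlinear tasks are diverse (Xu and Tewari, 2021), proved optimistic rates for smooth losses (Watkins et al., 2023), and allowed dependent data and differing covariates (Zhang et al., 2024). These later guarantees still use diversity averaged over all tasks. Theorem 5 shows that no analysis of two-stage ERM can give (2).

Chen et al. (2022) learn task weights using data from the new task. Their guarantee assumes that the learned weights are within a constant factor of each other. Wang et al. (2026) show that discarding sources can improve the estimation of a shared subspace. Their provable selection procedure takes the true task vectors as input, and they offer heuristics when these are unknown.

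Our estimator intersects confidence sets, an idea that we take from work on tasks with a common optimal classifier. Hanneke and Kpotufe (2022) use it given a ranking of the sources. Hanneke and Xu (2026) intersect the confidence sets of individual tasks and show that this can beat pooling. In our setting, using individual tasks alone would cost $\sqrt{C(\mathcal H)/n}$ and lose the benefit of sharing. Both papers also show that adaptation has a price. Controlling regret over a family of reweightings is the principle behind minimax regret optimization (Agarwal and Zhang, 2022).

We use two results of TJJ, their chain rule and their test-phase bound, and state both below.

## 2 Preliminaries

**Notation.** We write $[t]=\{1,\dots,t\}$. The letters $c,C$ and the relation $\lesssim$ refer to universal constants. The notation $\tilde O$ hides logarithmic factors, but we display any dependence on $\log(t/k)$. A set $S\subseteq[t]$ is always nonempty, and $k$ denotes its size. We assume that suprema are measurable and empirical minima are attained.

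### 2.1 Transfer learning with a shared representation

For $j\in\{0\}\cup[t]$, task $j$ has distribution

$$\mathbb P_j(x,y)=\mathbb P_x(x)\,\mathbb P_{y|x}\big(y\mid f_j^\star\circ h^\star(x)\big),$$

where $h^\star:\mathcal X\to\mathbb R^r$ and $f_j^\star:\mathbb R^r\to\mathbb R$. We observe $n$ samples from each task $j\in[t]$ and $m$ samples from task $0$, all independent. Let $R_j(f,h)=\mathbb E_j\,\ell(f\circ h(x),y)$. The *transfer learning risk* of $(\hat f_0,\hat h)$ is $R_0(\hat f_0,\hat h)-R_0(f_0^\star,h^\star)$.

For $\theta=(f_1,\dots,f_t,h)\in\Theta=\mathcal F^{\otimes t}\times\mathcal H$, put $\ell_{ji}(\theta)=\ell(f_j\circ h(x_{ji}),y_{ji})$ and

$$\hat R_S(\theta)=\frac1{nk}\sum_{j\in S}\sum_{i=1}^n\ell_{ji}(\theta),\qquad R_S(\theta)=\mathbb E\hat R_S(\theta).$$

The true parameter is $\theta^\star$. Two-stage ERM minimizes $\hat R_{[t]}$ and then fits $f_0$ on the new task with the representation frozen.

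### 2.2 Model complexity

For a class $\mathcal Q$ of vector-valued functions, the empirical Gaussian complexity is

$$\mathbb E_g\sup_{q\in\mathcal Q}\frac1N\sum_{i=1}^N\langle g_i,q(x_i)\rangle,$$

where the $g_i$ are independent standard Gaussian vectors. Its expectation over the sample is $\mathfrak G_N(\mathcal Q)$. We write $\bar{\mathfrak G}_N(\mathcal F)$ for its supremum, for the class $\mathcal F$, over inputs $(h(x_1),\dots,h(x_N))$ with $h\in\mathcal H$ and $x_i\in\mathcal X$.

With independent uniform signs $\sigma_{ji}$, we also define

$$\hat{\mathfrak R}_S=\mathbb E_\sigma\sup_{\theta\in\Theta}\frac1{nk}\sum_{j\in S}\sum_{i=1}^n\sigma_{ji}\ell_{ji}(\theta),\qquad \mathfrak R_S=\mathbb E\hat{\mathfrak R}_S.$$

## 3 Main Results

We treat the training phase, the test phase, their combination, and then optimality. The first two assumptions are those of TJJ, with the loss shifted to be nonnegative.

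**Assumption 1 (Regularity).** The loss takes values in $[0,B]$ and is $L$-Lipschitz in its first argument. Each $f\in\mathcal F$ is $L(\mathcal F)$-Lipschitz, and $|f\circ h|\le D$ for all $f\in\mathcal F$ and $h\in\mathcal H$.

**Assumption 2 (Realizability).** We have $h^\star\in\mathcal H$ and $f_0^\star,\dots,f_t^\star\in\mathcal F$.

**Assumption 3 (Optimality).** For each $j\in[t]$, the pair $(f_j^\star,h^\star)$ minimizes $R_j$ over $\mathcal F\times\mathcal H$.

Assumption 3 says that the loss is suited to the model. It holds for the logistic loss in a logistic model, for the squared loss with mean-zero noise, and for the absolute loss with median-zero noise. We do not need it to recover the theorem of TJJ.

### 3.1 Learning shared representations

For a task $f$, define the error of a representation $h$ by

$$\Delta(f;h)=\inf_{f'\in\mathcal F}\mathbb E\big[\ell(f'\circ h(x),y)-\ell(f\circ h^\star(x),y)\big],$$

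where $(x,y)$ is generated from $f\circ h^\star$. Put $\Delta_j(h)=\Delta(f_j^\star;h)$.

**Definition 1.** The **top-$k$ representation difference** is

$$\bar d_k(h)=\max_{|S|=k}\frac1k\sum_{j\in S}\Delta_j(h).$$

The task-averaged difference of TJJ is $\bar d_t$. To control every $\bar d_k$, we look for a parameter that no subset of tasks can reject. Fix $\delta\in(0,1)$ and let

$$u_k=2\log\binom tk+\log\frac{12}\delta,\qquad e_k=B\sqrt{\frac{u_k}{2nk}}.$$

Note that $u_k\le2k\log(et/k)+\log(12/\delta)$ and $u_t=\log(12/\delta)$. The first test on $S$ is

$$\hat R_S(\theta)-\inf_{\theta'}\hat R_S(\theta')\le2\hat{\mathfrak R}_S+4e_k.\tag{3}$$

A second test lets each task contribute according to its own noise level. Let $\mathcal H^\circ\subseteq\mathcal H$ be a sup-norm cover of radius $B/(2nL\,L(\mathcal F))$. Let $\mathcal F^\circ\subseteq\mathcal F$ be a sup-norm cover of radius $B/(2nL)$ on $\bigcup_h h(\mathcal X)$. Put

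$$C_{\mathcal H}=\log|\mathcal H^\circ|,\qquad C_{\mathcal F}=2+\log\big((n+1)|\mathcal F^\circ|\big),\qquad \tau_k=C_{\mathcal H}+kC_{\mathcal F}+u_k.$$

With $\xi_{ji}(\theta,\theta')=(\ell_{ji}(\theta)-\ell_{ji}(\theta'))/B$, define

$$T_j(\theta,\theta')=\max_{0\le\lambda\le1/2}\sum_{i=1}^n\big(\lambda\,\xi_{ji}(\theta,\theta')-\lambda^2\xi_{ji}(\theta,\theta')^2\big).$$

This measures the evidence from task $j$ that $\theta'$ is better than $\theta$. The second test on $S$ is

$$\sup_{\theta'}\sum_{j\in S}T_j(\theta,\theta')\le\tau_k.\tag{4}$$

It is omitted if finite covers do not exist.

**The estimator.** Let $\hat\theta=(\hat f_1,\dots,\hat f_t,\hat h)$ be any parameter satisfying (3) and (4) for every $S$. If there is none, let $\hat\theta$ minimize $\hat R_{[t]}$.

**Theorem 1.** *Under Assumptions 1–3, with probability at least $1-\delta$, for all $k\in[t]$,*

$$\bar d_k(\hat h)\le4\max_{|S|=k}\mathfrak R_S+8e_k\le C\rho_k,$$

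*where*

$$\rho_k=L\log(nk)\big[L(\mathcal F)\mathfrak G_{nk}(\mathcal H)+\bar{\mathfrak G}_n(\mathcal F)\big]+\frac{LD}{(nk)^2}+B\sqrt{\frac{u_k}{nk}}.$$

*For $k=t$, Assumption 3 is not needed.*

The reason adaptation is cheap is that fitting the task maps already costs about $C(\mathcal F)$ per task. Naming the subset adds only about $\log(et/k)$ per task.

For the variance-sensitive guarantee, let $E_j$ and $V_j$ be the mean and second moment of $\ell(\hat f_j\circ\hat h(x),y)-\ell(f_j^\star\circ h^\star(x),y)$ on a fresh sample from task $j$. Under Assumption 3, $0\le\Delta_j(\hat h)\le E_j$.

**Theorem 2.** *Suppose that Assumptions 1–3 hold and the covers are finite. On the event of Theorem 1, for every $S$,*

$$\sum_{j\in S}\frac{E_j^2}{V_j+BE_j}\le\frac{64\,\tau_k}n,$$

*with the convention $0/0=0$.*

**Corollary 1.** *On the same event the following hold, with $r_k=128\tau_k/(nk)$.*

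**(a)** *Suppose the tasks in $S$ satisfy the Bernstein condition $V_j\le\kappa E_j^\beta$ with $\beta\in[0,1]$. Then*
$$\frac1k\sum_{j\in S}\Delta_j(\hat h)\le(\kappa r_k)^{1/(2-\beta)}+Br_k.$$

**(b)** *For every $S$,*
$$\frac1k\sum_{j\in S}\Delta_j(\hat h)\le\sqrt{Br_kR_S(\theta^\star)}+Br_k.$$

**(c)** *For every probability vector $w$ on $[t]$, with $\mathrm{KL}(w)=\sum_jw_j\log(tw_j)$,*
$$\sum_jw_j\Delta_j(\hat h)\lesssim B\|w\|_2\sqrt{\frac{C_{\mathcal H}+\log(2/\delta)}n}+B\sqrt{\frac{C_{\mathcal F}+\mathrm{KL}(w)}n}.$$

The estimator does not know $S$, $w$, $\kappa$ or $\beta$. Parts (a) and (b) do not depend on the noise level of tasks outside $S$.

### 3.2 Transferring to new tasks

Let $\mathcal F_0$ be a class of possible new tasks that contains $f_0^\star$.

**Definition 2** (TJJ)**.** The **worst-case representation difference** is $d(h)=\sup_{f\in\mathcal F_0}\Delta(f;h)$.

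Let $\hat f_0$ minimize the empirical risk of $f\circ\hat h$ on the new task over $f\in\mathcal F$. Theorem 2 of TJJ applies to any $\hat h$ independent of that sample. It states that, under Assumptions 1 and 2, with probability at least $1-\delta$,

$$\text{Transfer Learning Risk}\le d(\hat h)+\omega_m,\qquad \omega_m=16L\bar{\mathfrak G}_m(\mathcal F)+8B\sqrt{\frac{\log(2/\delta)}m}.\tag{5}$$

### 3.3 Task diversity and end-to-end guarantees

**Definition 3.** The training tasks are **$(k,\nu,\epsilon)$-diverse** over $\mathcal F_0$ if, for all $h\in\mathcal H$,

$$d(h)\le\bar d_k(h)/\nu+\epsilon.$$

The case $k=t$ is the $(\nu,\epsilon)$-diversity of TJJ. Since $\bar d_k\ge\bar d_t$, their condition implies ours for every $k$. Ours also holds if any one subset of $k$ tasks satisfies theirs. More generally, the $k$ tasks that expose a poor representation may depend on that representation and on the new task.

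**Theorem 3.** *Under Assumptions 1–3, with probability at least $1-2\delta$, the following holds for every $(k,\nu,\epsilon)$ for which the training tasks are $(k,\nu,\epsilon)$-diverse. The transfer learning risk is at most*

$$\frac C\nu\left[L\log(nk)\big(L(\mathcal F)\mathfrak G_{nk}(\mathcal H)+\bar{\mathfrak G}_n(\mathcal F)\big)+\frac{LD}{(nk)^2}+B\sqrt{\frac{\log\binom tk+\log(2/\delta)}{nk}}\right]+\omega_m+\epsilon.$$

*For $k=t$, Assumption 3 is not needed.*

At $k=t$ this is Theorem 3 of TJJ, under their assumptions. When $\mathfrak G_N(\mathcal H)\lesssim\sqrt{C(\mathcal H)/N}$ and $\bar{\mathfrak G}_N(\mathcal F)\lesssim\sqrt{C(\mathcal F)/N}$, it gives (2). Each part of Corollary 1 combines with (5) in the same way.

### 3.4 Optimality

The lower bound applies to arbitrary predictors computed from all the data. The learner may know the design, the link $\mathbb P_{y|x}$, and $(k,\nu,\epsilon)$.

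**Theorem 4.** *Let $a,b\ge1$, $\nu\in(0,1]$, $\epsilon\ge0$ and $1\le k\le\min\{t,e^n\}$. Put*

$$\rho^\star=\min\left\{1,\ \sqrt{\frac bm}+\min\left\{\sqrt{\frac am},\ \epsilon+\frac1\nu\left(\sqrt{\frac a{nk}}+\sqrt{\frac{b+\log(1+at/k^2)}n}\right)\right\}\right\}.$$

*There are a design, a link, a loss and classes with $L=L(\mathcal F)=D=1$, $B=2$, and*

$$\mathfrak G_N(\mathcal H)\le4\sqrt{a/N},\qquad\bar{\mathfrak G}_N(\mathcal F)\le4\sqrt{b/N}\qquad\text{for all }N,$$

*with the following property. For every learner, there is a $(k,\nu,\epsilon)$-diverse instance satisfying Assumptions 1–3 on which its excess risk on the new task is at least $c\rho^\star$ with probability at least $1/4$.*

To compare the bounds, fix $\delta$ and note that

$$\log(et/k)\le1+\log k+\log(1+at/k^2).$$

Theorem 3 therefore matches $\rho^\star$ within a factor $O(\log(2nk))$ whenever the second term attains the inner minimum. Otherwise transfer does not improve the rate, and ERM on the new task alone matches $\rho^\star$ within $O(\log(2m))$.

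At $k=t$, Theorem 4 shows that the bound of TJJ is tight up to logarithms in terms of its own parameters. A polynomial improvement must therefore use finer information, such as Definition 3. It also needs a different estimator.

**Theorem 5.** *For every $k<t$ there is a $(k,1,0)$-diverse instance with $|\mathcal F|=|\mathcal H|=2$, satisfying Assumptions 1–3, with both of the following properties.*

- *If $t-k\ge8k\sqrt n$, two-stage ERM has transfer learning risk $1$ with probability at least $1-128/(t-k)$.*
- *If $n\ge C\log(et/(k\delta))$, our estimator has transfer learning risk $0$ with probability at least $1-\delta$.*

The failure of ERM persists as $t\to\infty$ with $k/t$ fixed. A wrong representation overfits slightly more on each redundant task, and pooling adds up these gains.

## 4 Applications

Assumptions 1–3 remain in force throughout this section.

### 4.1 Multitask Regression with Imbalanced Tasks

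Let $y=\alpha_j^\top h^\star(x)+\eta$ with independent mean-zero noise, and use the squared loss. Suppose that labels and predictions are bounded by a constant and that the covers are finite. Let $\mathcal F$ be a ball of linear maps and $\mathcal F_0$ the unit ball. As in TJJ, assume that $\mathcal F$ is large enough to contain least-squares coefficients of $f\circ h^\star$ on $h$, for all $f\in\mathcal F_0$ and $h\in\mathcal H$.

**Corollary 2.** *Let $\nu_S=\lambda_{\min}\big(|S|^{-1}\sum_{j\in S}\alpha_j\alpha_j^\top\big)$. With probability at least $1-\delta$,*

$$d(\hat h)\lesssim\min_S\frac1{\nu_S}\left(\frac{C_{\mathcal H}+\log(2/\delta)}{n|S|}+\frac{C_{\mathcal F}+\log(t/|S|)}n\right).$$

For example, let each $\alpha_j$ be a coordinate vector of $\mathbb R^r$, with the rarest coordinate appearing $k_0\ge1$ times. For bounded features, $C_{\mathcal F}=\tilde O(r)$. Taking $k_0$ tasks of each type gives

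$$\tilde O\left(\frac{C_{\mathcal H}}{nk_0}+\frac{r^2+r\log(t/k_0)}n\right).$$

With $S=[t]$, as in analyses of pooled least squares, the second term is $\tilde O(rt/(nk_0))$.

### 4.2 Randomly Drawn Nonlinear Tasks

Definition 3 can be verified for an arbitrary class $\mathcal F$ by a coverage argument. Suppose that, for each prediction $v$, the map $u\mapsto\int\ell(v,y)\,\mathbb P_{y|x}(dy\mid u)$ is $L'$-Lipschitz. Let $\|f-g\|_\star=\mathbb E|f\circ h^\star(x)-g\circ h^\star(x)|$.

**Corollary 3.** *If every $f\in\mathcal F_0$ is within distance $\eta$ of at least $k$ training tasks, then the tasks are $(k,1,(L+2L')\eta)$-diverse.*

*Suppose instead that the training tasks are drawn independently from a law giving mass at least $p$ to the $\eta$-ball around $f_0^\star$. If $pt\ge8\log(1/\delta)$ and the covers are finite, then with probability at least $1-3\delta$,*

$$\text{Transfer Learning Risk}\lesssim(L+L')\eta+B\sqrt{\frac{C_{\mathcal H}+\log(2/\delta)}{npt}}+B\sqrt{\frac{C_{\mathcal F}+\log(1/p)}n}+\omega_m.$$

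Consider an $s$-dimensional family of tasks with $p\asymp\eta^s$. Taking $\eta=n^{-1/2}$, the training phase contributes $\tilde O(\sqrt{(C_{\mathcal F}+s)/n})$ once $t\gtrsim C_{\mathcal H}n^{s/2}$. The same coverage argument gives averaged diversity only of order $\eta^s$. Inserted into the theorem of TJJ, it yields $n^{-1/(2s+2)}$ at best, however large $t$ is. Thus the dimension leaves the exponent of $n$.

The number of tasks is still exponential in $s$. Xu and Tewari (2021) show that diversity can require exponentially many tasks when the task maps are nonlinear.

### 4.3 Multitask Index Models

Let $\mathcal F$ consist of the nondecreasing $1$-Lipschitz functions into $[0,1]$, and let $\mathcal H=\{x\mapsto v^\top x:\|v\|\le W\}$. Assume $\|x\|\le D_x$ and $WD_x\ge1$. Use the absolute loss, with independent, bounded, additive noise of median zero. Let $\mathcal F_0$ consist of the members of $\mathcal F$ within sup-distance $\tilde\epsilon$ of a convex combination $\sum_jw_jf_j^\star$ with all $w_j\le1/k$.

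**Corollary 4.** *The tasks are $(k,1,\tilde\epsilon)$-diverse over $\mathcal F_0$. With probability at least $1-2\delta$,*

$$\text{Transfer Learning Risk}\le\tilde O\left(\sqrt{\frac{W^2\,\mathbb E\|x\|^2}{nk}}+\sqrt{\frac{WD_x+\log(t/k)}n}+\sqrt{\frac{WD_x}m}\right)+\tilde\epsilon.$$

For $k=1$ this is the setting of Theorem 6 of TJJ, whose guaranteed diversity is $1/t$. Their training terms are then $\sqrt{tW^2\mathbb E\|x\|^2/n}+t\sqrt{WD_x/n}$. Corollary 4 replaces this polynomial growth by an additive $\sqrt{\log t/n}$.

## 5 Conclusion

Diversity of an unknown subset of the training tasks suffices for transfer, and not knowing the subset costs only a logarithm. Three questions remain open.

- The estimator has exponentially many constraints, and we make no claim of computational efficiency.
- The upper and lower bounds differ by logarithmic factors.
- Our fast rates use sup-norm entropy, so they do not subsume the optimistic rates of Watkins et al. (2023) for all nonparametric classes.

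# Appendices

## A Proofs in Section 3

### A.1 Training Phase and Test Phase Proofs

Write $\psi_\lambda(z)=\lambda z-\lambda^2z^2$ and $\chi_\lambda(z)=\lambda z-4\lambda^2z^2$. The following event underlies all the upper bounds.

**Lemma 1.** *Under Assumptions 1 and 2, with probability at least $1-\delta$, every $S$ satisfies*

$$\sup_\theta\big(R_S(\theta)-\hat R_S(\theta)\big)\le2\mathfrak R_S+e_k,\qquad\hat R_S(\theta^\star)-R_S(\theta^\star)\le e_k,\qquad|\hat{\mathfrak R}_S-\mathfrak R_S|\le e_k.\tag{6}$$

*If Assumption 3 holds and the covers are finite, the event can be chosen so that, in addition, $\theta^\star$ satisfies (4) for every $S$, and*

$$n\sum_{j\in S}\mathbb E\,\chi_{\lambda_j}\big(\xi_{j1}(\theta,\theta^\star)\big)\le\sum_{j\in S}T_j(\theta,\theta^\star)+3\tau_k\tag{7}$$

*for all $S$, all $\theta\in\Theta$ and all $\lambda\in[0,1/2]^S$. The expectation in (7) is taken with $\theta$ and $\lambda$ fixed.*

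*Proof.* For each $S$ we exclude at most six events, each of probability at most $e^{-u_k}$. This suffices, since

$$6\sum_{k=1}^t\binom tke^{-u_k}=\frac\delta2\sum_{k=1}^t\binom tk^{-1}\le\frac\delta2\left(1+\frac{t-1}t\right)\le\delta.$$

*The first four events.* Changing one observation changes each of $\sup_\theta(R_S-\hat R_S)$, $\hat R_S(\theta^\star)$ and $\hat{\mathfrak R}_S$ by at most $B/(nk)$. By the bounded differences inequality, a one-sided deviation of size $e_k$ has probability at most $e^{-u_k}$. Symmetrization gives $\mathbb E\sup_\theta(R_S-\hat R_S)\le2\mathfrak R_S$. This proves (6).

*Discretization.* Let $\Theta^\circ=(\mathcal F^\circ)^{\otimes t}\times\mathcal H^\circ$. Each $\theta$ has an approximation in $\Theta^\circ$ that changes every value of the loss by at most $B/n$. Each $\lambda\in[0,1/2]$ is within $1/(4n)$ of the grid $\Lambda=\{0,\frac1{2n},\dots,\frac12\}$. For $|z|\le1$ and $0\le\lambda\le1/2$,

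$$|\partial_z\psi_\lambda|\le1,\qquad|\partial_\lambda\psi_\lambda|\le2,\qquad|\partial_z\chi_\lambda|\le\tfrac52,\qquad|\partial_\lambda\chi_\lambda|\le5.\tag{8}$$

Only the task maps indexed by $S$ matter. There are therefore $\exp(C_{\mathcal H}+k(C_{\mathcal F}-2))$ relevant choices of a parameter in $\Theta^\circ$ and a vector in $\Lambda^S$.

We use two inequalities, valid for $|v|\le1/2$:

$$e^{v-v^2}\le1+v,\qquad e^{-v+v^2}\le1-v+4v^2.\tag{9}$$

The first is standard; see Cesa-Bianchi et al. (2007). The second follows from $e^y\le1+y+y^2$ for $y\le1$, applied to $y=-v+v^2$, which satisfies $|y|\le\frac32|v|$.

*The fifth event.* Assumption 3 gives $\mathbb E\,\xi_{ji}(\theta^\star,\theta')\le0$. By independence and the first inequality in (9), the variable

$$Z=\sum_{j\in S}\sum_i\psi_{\lambda_j}\big(\xi_{ji}(\theta^\star,\theta')\big)$$

satisfies $\mathbb Ee^Z\le1$. By Markov's inequality and a union bound, outside an event of probability $e^{-u_k}$ we have $Z\le\tau_k-2k$ for all $\theta'\in\Theta^\circ$ and $\lambda\in\Lambda^S$. By (8), passing to arbitrary $\theta'$ and $\lambda$ adds at most $(1+\frac12)k$. Hence $\theta^\star$ satisfies (4).

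*The sixth event.* Write $\xi_{ji}=\xi_{ji}(\theta,\theta^\star)$. The second inequality in (9) gives

$$\mathbb Ee^{-\psi_\lambda(\xi_{ji})}\le1-\mathbb E\chi_\lambda(\xi_{ji})\le e^{-\mathbb E\chi_\lambda(\xi_{ji})}.$$

The same union bound shows that, outside an event of probability $e^{-u_k}$, for all $\theta\in\Theta^\circ$ and $\lambda\in\Lambda^S$,

$$n\sum_{j\in S}\mathbb E\chi_{\lambda_j}(\xi_{j1})\le\sum_{j\in S}\sum_i\psi_{\lambda_j}(\xi_{ji})+\tau_k-2k\le\sum_{j\in S}T_j(\theta,\theta^\star)+\tau_k-2k.$$

By (8), passing to arbitrary $\theta$ and $\lambda$ changes the left side by at most $(\frac52+\frac54)k$ and the right side by at most $k$. The additive term is then at most $\tau_k+3k$. Since $\tau_k\ge2k$, this proves (7). ∎

**Proof of Theorem 1.** Work on the event of Lemma 1. Under Assumption 3, $R_S(\theta^\star)\le R_S(\theta')$ for all $S$ and $\theta'$. By (6),

$$\hat R_S(\theta^\star)-\hat R_S(\theta')\le2\mathfrak R_S+2e_k\le2\hat{\mathfrak R}_S+4e_k.$$

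Thus $\theta^\star$ passes every test, and so $\hat\theta$ does too. Without Assumption 3, $\hat\theta$ still satisfies (3) for $S=[t]$, because the fallback minimizes $\hat R_{[t]}$.

For any $S$ on which $\hat\theta$ satisfies (3), another use of (6) gives

$$\frac1k\sum_{j\in S}\Delta_j(\hat h)\le R_S(\hat\theta)-R_S(\theta^\star)\le(2\mathfrak R_S+e_k)+(2\hat{\mathfrak R}_S+4e_k)+e_k\le4\mathfrak R_S+8e_k.$$

This is the first inequality of the theorem.

The contraction principle and the comparison of Rademacher with Gaussian averages (Ledoux and Talagrand, 1991, Chapter 4) give $\mathfrak R_S\le\sqrt{\pi/2}\,L\,G_S$, where

$$G_S=\mathbb E\sup_\theta\frac1{nk}\sum_{j\in S}\sum_ig_{ji}\,f_j\circ h(x_{ji}).$$

Apply the chain rule of TJJ (their Theorem 7) to the $k$ tasks in $S$ and take expectations. Under Assumption 1, it states that

$$G_S\lesssim\frac D{(nk)^2}+\log(nk)\big[L(\mathcal F)\mathfrak G_{nk}(\mathcal H)+\bar{\mathfrak G}_n(\mathcal F)\big].$$

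The second inequality follows. ∎

**Proof of Theorem 2.** Put $\mu_j=E_j/B\ge0$ and $v_j=V_j/B^2$. Choose $\lambda_j=\mu_j/(8(v_j+\mu_j))$, which lies in $[0,1/8]$. Then

$$\lambda_j\mu_j-4\lambda_j^2v_j\ge\frac{\mu_j^2}{16(v_j+\mu_j)}=\frac{E_j^2}{16(V_j+BE_j)}.$$

Since (7) is uniform in $\theta$ and $\lambda$, we may apply it at $\hat\theta$ with this choice. Its right side is at most $4\tau_k$, because $\hat\theta$ satisfies (4). ∎

**Proof of Corollary 1.** Let $\bar E$ and $\bar V$ be the averages of $E_j$ and $V_j$ over $S$. Theorem 2 and Cauchy–Schwarz give

$$\bar E^2\le\tfrac12r_k(\bar V+B\bar E).$$

(a) Jensen's inequality gives $\bar V\le\kappa\bar E^\beta$. Hence $\bar E^2\le r_k\max\{\kappa\bar E^\beta,B\bar E\}$, which implies the claim.

(b) For $p,p'\in[0,B]$ we have $(p-p')^2\le B(p+p')$. Thus $\bar V\le B(\bar E+2R_S(\theta^\star))$, and $\bar E^2\le Br_k\bar E+Br_kR_S(\theta^\star)$. Solving this inequality gives the claim.

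(c) Write $\Delta_j=\Delta_j(\hat h)$ and relabel the tasks so that $\Delta_1\ge\dots\ge\Delta_t$. Put

$$K=128B^2/n,\qquad a_0=C_{\mathcal H}+\log(12/\delta),\qquad s_j^2=2K\big(C_{\mathcal F}+2\log(et/j)\big).$$

Since $V_j+BE_j\le2B^2$, Theorem 2 gives, for every $k$,

$$\sum_{j\le k}\Delta_j^2\le Ka_0+\tfrac12ks_k^2.$$

Let $k$ be the largest index with $\Delta_k>s_k$, or $0$ if there is none. If $k\ge1$, then $ks_k^2\le\sum_{j\le k}\Delta_j^2$. In either case $\sum_{j\le k}\Delta_j^2\le2Ka_0$, and $\Delta_j\le s_j$ for $j>k$. By Cauchy–Schwarz,

$$\sum_jw_j\Delta_j\le\|w\|_2\sqrt{2Ka_0}+\Big(\sum_jw_js_j^2\Big)^{1/2}.$$

Finally, the variational inequality for relative entropy gives

$$\frac12\sum_jw_j\log\frac tj\le\mathrm{KL}(w)+\log\Big(\frac1t\sum_j\sqrt{t/j}\Big)\le\mathrm{KL}(w)+\log2.$$

Since $C_{\mathcal F}\ge2$, we get $\sum_jw_js_j^2\lesssim K(C_{\mathcal F}+\mathrm{KL}(w))$. ∎

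**Proof of Theorem 3.** The events of Theorem 1 and (5) hold together with probability at least $1-2\delta$. Neither depends on $(k,\nu,\epsilon)$. On their intersection, Definition 3 gives $d(\hat h)\le C\rho_k/\nu+\epsilon$. Substitute this into (5). ∎

### A.2 Lower Bounds

**Proof of Theorem 4.** We combine Fano's inequality with a second-moment calculation of the kind used in sparse signal detection (Baraud, 2002).

*Step 1: the classes.* Let $A=\lceil e^{4a}\rceil$. An integer $M\ge1$ and numbers $\alpha\in(0,1/2]$ and $\gamma\in(0,1]$ will be chosen below. Put

$$\gamma_0=\min\{1,\ \sqrt{a/m},\ \epsilon+\alpha\gamma/\nu\}.$$

Let $\mathcal X$ be a set of $2^{M+A}$ even integers with the uniform distribution. It carries independent uniform signs $\phi_1,\dots,\phi_M,s_1,\dots,s_A$.

Let $\mathcal H$ consist of the maps $h_v(x)=(x,s_v(x))$ for $v\in[A]$. Let $\mathcal F$ consist of the zero function and

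$$g_0(z)=z_2,\qquad g_l(z)=\alpha\,\phi_l(z_1)z_2\quad(l\in[M]),$$

and let $\mathcal F_0=\{g_0\}$. Distinct points of $\mathcal X\times\{\pm1\}$ are at distance at least $2$. These functions are therefore $1$-Lipschitz on that set, and they extend to $1$-Lipschitz maps from $\mathbb R^2$ to $[-1,1]$.

The first coordinate of $h_v$ does not depend on $v$, so it contributes nothing to the Gaussian complexity. The Gaussian maximal inequality gives

$$\mathfrak G_N(\mathcal H)\le\sqrt{\frac{2\log A}N}\le4\sqrt{\frac aN},\qquad\bar{\mathfrak G}_N(\mathcal F)\le\frac{1+\alpha\sqrt{2\log(M+1)}}{\sqrt N}.\tag{10}$$

*Step 2: the loss and link.* Use the loss $|u-y|$, with the prediction $u$ clipped to $[-1,1]$. Given the true value $u$, draw $y$ as follows.

- If $u=0$, then $y$ is uniform on $\{\pm\alpha\}$.
- If $|u|=\alpha$, then $y=u$ with probability $(1+\gamma)/2$, and $y=-u$ otherwise.
- If $|u|=1$, then $y=u$ with probability $(1+\gamma_0)/2$, and $y=-u$ otherwise.

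In each case $u$ is a median of $y$, so Assumption 3 holds.

*Step 3: the instances.* Draw $v$ uniformly from $[A]$, and set $h^\star=h_v$ and $f_0^\star=g_0$. Form $k$ disjoint blocks of $q=\lfloor t/k\rfloor$ training tasks. Independently in each block, pick one task uniformly and give it the map $g_l$, with $l$ uniform on $[M]$. All other training tasks have the zero map.

For $v'\ne v$, every predictor $f\circ h_{v'}$ is a function of $\phi_1,\dots,\phi_M$ and $s_{v'}$. On a picked task, the label is uniform on $\{\pm\alpha\}$ and independent of this predictor. The best risk with $h_{v'}$ is thus $\alpha$, while the true risk is $\alpha(1-\gamma)$. On the new task the corresponding risks are $1$ and $1-\gamma_0$. On all other tasks the difference is zero. Hence

$$\bar d_k(h_{v'})=\alpha\gamma,\qquad d(h_{v'})=\gamma_0.$$

Both quantities vanish at $h_v$. Every instance is therefore $(k,\nu,\epsilon)$-diverse.

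*Step 4: the information in the data.* Let $P_v$ be the law of all the data given $v$, averaged over the other random choices. Let $Q$ be the law under which all labels are independent of the covariates, uniform on $\{\pm\alpha\}$ for training tasks and on $\{\pm1\}$ for the new task.

The likelihood ratio of one block is the average of the $qM$ variables

$$U_{jl}=\prod_{i=1}^n\Big(1+\gamma\,\frac{y_{ji}}\alpha\,\phi_l(x_{ji})s_v(x_{ji})\Big).$$

Under $Q$, we have $\mathbb EU_{jl}^2=(1+\gamma^2)^n$, and $\mathbb EU_{jl}U_{j'l'}=1$ for $(j,l)\ne(j',l')$. Relative entropy is at most the logarithm of the second moment of the likelihood ratio. The blocks are independent given $v$, so

$$\mathrm{KL}(P_v\|Q)\le k\log\left(1+\frac{(1+\gamma^2)^n-1}{qM}\right)+m\gamma_0^2.\tag{11}$$

The last term is at most $a$. The first term is at most $a$ for each of the following choices.

| | $M$ | $\alpha$ | $\gamma^2$ |
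|---|---|---|---|
| (i) | $1$ | $1/2$ | $\min\{1,\ a/(nk)\}$ |
| (ii) | $1$ | $1/2$ | $\min\{1,\ n^{-1}\log(1+aq/k)\}$ |
| (iii) | $k2^n$ | $\frac12\min\{1,\sqrt{b/n}\}$ | $1$ |

Indeed, that term is at most $kn\gamma^2\le a$ in case (i). It is at most $k(e^{n\gamma^2}-1)/q\le a$ in case (ii), and at most $k2^n/M=1$ in case (iii).

In each case (10) gives $\bar{\mathfrak G}_N(\mathcal F)\le4\sqrt{b/N}$. For (iii), this uses $\log(M+1)\le3n$, which follows from $k\le e^n$.

*Step 5: reduction to testing.* By (11), the mutual information between $v$ and the data is at most $2a$. By Fano's inequality, every guess $\hat v$ is wrong with probability at least

$$1-\frac{2a+\log2}{4a}\ge\frac14.$$

Let $\hat g:\mathcal X\to[-1,1]$ be the learner's clipped predictor. Its excess risk on the new task is $\gamma_0(1-\mathbb E_x[\hat gs_v])$. Let $\hat v$ maximize $\mathbb E_x[\hat gs_{v'}]$ over $v'$. The $s_{v'}$ are orthonormal, so by Bessel's inequality $\hat v\ne v$ implies $\mathbb E_x[\hat gs_v]\le1/\sqrt2$.

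The excess risk is therefore at least $\gamma_0/4$ with probability at least $1/4$. This holds on average over the instances, and hence for one of them.

Take whichever of (i)–(iii) maximizes $\alpha\gamma$. Since $q\ge t/(2k)$, we have $\log(1+aq/k)\ge\frac12\log(1+at/k^2)$. Using $\nu\le1$, we obtain

$$\gamma_0\gtrsim\min\left\{1,\ \sqrt{\frac am},\ \epsilon+\frac1\nu\left(\sqrt{\frac a{nk}}+\sqrt{\frac{b+\log(1+at/k^2)}n}\right)\right\}.\tag{12}$$

*Step 6: the test-phase term.* Consider a second model with $A=\lceil e^{4b}\rceil$, the single representation $x\mapsto(x,0)$, and $\mathcal F=\mathcal F_0=\{z\mapsto s_v(z_1):v\in[A]\}$. Use the same loss and the link for $|u|=1$, now with $\gamma_0=\min\{1,\sqrt{b/m}\}$. All training tasks use $s_1$, and the new task uses $s_v$ with $v$ uniform.

The complexity bounds hold as in (10), and all representation differences vanish. The data carry information at most $m\gamma_0^2\le b$ about $v$. Step 5 then gives the lower bound $\frac14\min\{1,\sqrt{b/m}\}$.

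The larger of this bound and the one from (12) is at least $c\rho^\star$. Choose the corresponding model. ∎

**Proof of Theorem 5.** Let $s(x)$ and $s'(x)$ be independent uniform signs. Let $\mathcal H$ consist of

$$h^\star=(0,s),\qquad h'=(s',-s'),$$

and let $\mathcal F$ consist of the two coordinate maps. Labels lie in $\{\pm1\}$ and have conditional mean $f_j^\star\circ h^\star(x)$. The loss is again the clipped absolute loss, which equals $1-uy$ for $|u|\le1$.

The new task and $k$ training tasks use the second coordinate, so their label is $s(x)$. Let $\mathcal F_0$ contain only this map. The other $t-k$ tasks use the first coordinate, so their labels are pure noise. Assumptions 1–3 hold. We have $\Delta_j(h')=1$ on the first group, $\Delta_j(h')=0$ on the second, and $d(h')=1$. The instance is thus $(k,1,0)$-diverse.

*Two-stage ERM.* On a noise task put

$$Z_j=\frac1n\sum_iy_{ji}s(x_{ji}),\qquad Z_j'=\frac1n\sum_iy_{ji}s'(x_{ji}).$$

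The smallest empirical risk is $1-(Z_j)_+$ with $h^\star$, and $1-|Z_j'|$ with $h'$. So $h'$ gains $Y_j=|Z_j'|-(Z_j)_+$. By symmetry and Hölder's inequality,

$$\mathbb EY_j=\tfrac12\mathbb E|Z_j|\ge\frac{(\mathbb EZ_j^2)^{3/2}}{2(\mathbb EZ_j^4)^{1/2}}\ge\frac1{4\sqrt n},\qquad\operatorname{Var}(Y_j)\le\frac2n.$$

If $t-k\ge8k\sqrt n$, the total gain has mean at least $2k$. By Chebyshev's inequality, it exceeds half its mean with probability at least $1-128/(t-k)$. On the remaining $k$ tasks, $h'$ loses at most $k$ in total. ERM then selects $h'$, and either choice of $\hat f_0$ has transfer learning risk $1$.

*Our estimator.* At most $2^{k+1}$ parameters are relevant to a set $S$ of size $k$, so $\mathfrak R_S\lesssim1/\sqrt n$. If $n\ge C\log(et/(k\delta))$, the first inequality of Theorem 1 gives $\bar d_k(\hat h)<1$ with probability at least $1-\delta$. This forces $\hat h=h^\star$. On the new task, the second coordinate then has empirical risk $0$ and the first has empirical risk $1$. Hence $\hat f_0=f_0^\star$. ∎

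## B Proofs in Section 4

**Proof of Corollary 2.** We follow the least-squares calculation of TJJ. Let $\Sigma(h)\succeq0$ be the second-moment matrix of the residual of $h^\star(x)$ after linear regression on $h(x)$. Then $\Delta_j(h)\ge\alpha_j^\top\Sigma(h)\alpha_j$. By the assumption on $\mathcal F$, we also have $d(h)=\|\Sigma(h)\|$. Therefore

$$\frac1{|S|}\sum_{j\in S}\Delta_j(h)\ge\nu_S\operatorname{tr}\Sigma(h)\ge\nu_S\,d(h).$$

For a predictor $g$ and the true regression function $g^\star$, the excess loss is $(g-g^\star)(g+g^\star-2y)$. Its mean is $\mathbb E(g-g^\star)^2$, so boundedness gives $V_j\lesssim E_j$. Apply Corollary 1(a) with $\beta=1$. ∎

**Proof of Corollary 3.** Let $J(v,u)=\int\ell(v,y)\,\mathbb P_{y|x}(dy\mid u)$. This function is $L$-Lipschitz in $v$ and $L'$-Lipschitz in $u$. We have

$$\Delta(f;h)=\inf_{f'\in\mathcal F}\mathbb E\,J(f'\circ h,f\circ h^\star)-\mathbb E\,J(f\circ h^\star,f\circ h^\star).$$

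It follows that $|\Delta(f;h)-\Delta(g;h)|\le(L+2L')\|f-g\|_\star$. Averaging over $k$ training tasks within distance $\eta$ of $f$ gives $\Delta(f;h)\le\bar d_k(h)+(L+2L')\eta$. This proves the first claim.

For the second claim, let $S$ be the set of training tasks within distance $\eta$ of $f_0^\star$. By the Chernoff bound, $|S|\ge pt/2$ with probability at least $1-e^{-pt/8}\ge1-\delta$. Condition on such a draw, and let $w$ be uniform on $S$. Then $\|w\|_2^2\le2/(pt)$, $\mathrm{KL}(w)\le\log(2/p)$, and

$$\Delta(f_0^\star;\hat h)\le\sum_jw_j\Delta_j(\hat h)+(L+2L')\eta.$$

Apply Corollary 1(c), and then (5) with $\mathcal F_0=\{f_0^\star\}$. ∎

**Proof of Corollary 4.** With $\eta$ denoting the noise,

$$\Delta(f;h)=\inf_{f'\in\mathcal F}\mathbb E\big|f\circ h^\star(x)+\eta-f'\circ h(x)\big|-\mathbb E|\eta|.$$

This is $1$-Lipschitz in $f$ for the sup-norm. As TJJ observe, it is also convex in $f$, because it minimizes a jointly convex function over the convex set $\mathcal F$. If $f$ is within $\tilde\epsilon$ of a convex combination $\sum_jw_jf_j^\star$ with all $w_j\le1/k$, then

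$$\Delta(f;h)\le\sum_jw_j\Delta_j(h)+\tilde\epsilon\le\bar d_k(h)+\tilde\epsilon.$$

This proves the diversity claim. The proof of Theorem 6 of TJJ gives the complexity bounds

$$\mathfrak G_N(\mathcal H)\le\sqrt{W^2\,\mathbb E\|x\|^2/N},\qquad\bar{\mathfrak G}_N(\mathcal F)\lesssim\sqrt{WD_x/N}.$$

Substituting them into Theorem 3 completes the proof. ∎
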